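\documentclass[final]{siamltex}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}

\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\R}{{\bf R}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\slof}{\overline{|\nabla f|}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\lip}{\operatorname{lip}}
\newcommand{\inter}{\operatorname{int}}

\title{Subgradient Curves without a Chain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Whether a Lipschitz function can be descended along its own subgradients depends on the dimension. We prove that for every locally Lipschitz function on the plane, the dynamical system driven by the limiting subdifferential has a solution from every initial point, and that this solution can be chosen to trace a near-steepest descent curve. No regularity, tameness, or chain rule is assumed. In every dimension $n\geq 3$ we construct a Lipschitz function, arbitrarily close to a linear one, for which the system has no solution from any initial point. This remains so even if the velocity may be a positive multiple of any average of $n-2$ negative subgradients.
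\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{Subgradient curves without a chain rule}{Subgradient curves without a chain rule}

\section{Introduction}
A gradient curve of a smooth function solves a differential equation, and it lowers the function as quickly as its speed allows. Which of these two features survives when the function is merely Lipschitz? To make the question precise, consider a locally Lipschitz function $f$ on $\R^n$, with limiting subdifferential $\partial f$ and limiting slope $\slof(x)=d(0,\partial f(x))$. The first feature becomes the {\em subgradient system}
\begin{equation}\label{eq:sys}
\dot x(t)\in-\partial f(x(t))\quad\textrm{ for a.e. } t,
\end{equation}
and the second becomes the {\em descent inequality}
\begin{equation}\label{eq:des}
(f\circ x)'(t)\leq-\slof(x(t))\,\|\dot x(t)\|\quad\textrm{ for a.e. } t.
\end{equation}
A curve satisfying (\ref{eq:des}), once parametrized by arclength, is a {\em near-steepest descent curve} in the sense of Drusvyatskiy, Ioffe, and Lewis \cite{DIL}.

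Those authors showed that the second feature always survives. They constructed near-steepest descent curves by projecting onto sublevel sets, and located the velocity in the closed cone generated by the Clarke subdifferential, $-\conv\partial f$. To remove the convex hull and reach (\ref{eq:sys}), they assumed a {\em chain rule}: along a descending curve, the derivative of $f$ should almost always equal the inner product of the velocity with each subgradient. They verified this rule for subdifferentially regular functions and for semi-algebraic ones.

The difficulty with (\ref{eq:sys}) is that its right-hand side is neither convex-valued nor lower-semicontinuous, so the general theory of differential inclusions \cite{AC} does not apply. Solutions are known to exist for convex functions \cite{Brezis}, for primal lower nice functions \cite{MT}, and for concave functions and their smooth perturbations \cite{BCC,AnCo}. Rossi and Savar\'e \cite{RS}, working in Hilbert spaces, obtained solutions when either the limiting subdifferential is convex-valued or a chain rule holds. The chain rule has since become a standard hypothesis, and has been established for larger classes of functions \cite{DDKL,BP,Traore}. Without it, solutions of the convexified system may even ascend \cite{DD}. We know of no published existence theorem or counterexample for (\ref{eq:sys}) in the class of all locally Lipschitz functions, in any dimension $n\geq 2$.

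Here we settle the existence question in every dimension. {\em In the plane, no hypothesis is needed}: from every point there is a curve satisfying both (\ref{eq:sys}) and (\ref{eq:des}) (Theorem~\ref{thm:plane}). {\em In dimension three and higher, existence can fail at all points at once}: there is a Lipschitz function for which (\ref{eq:sys}) has no solution on any interval (Theorem~\ref{thm:none}). This function is arbitrarily close to a nonzero linear function in the Lipschitz seminorm, and it is strictly differentiable off a countable union of segments. It also shows that nearly all of the convexification in \cite{DIL} is unavoidable. Averaging $n$ subgradients always restores existence, while averaging $n-2$ of them need not. A further consequence is that sweeping processes driven by the limiting normal cone need not have solutions (Corollary~\ref{cor:sweep}).

The planar proof replaces the chain rule by a separation argument. If some direction is not that of a negative subgradient, then from each nearby point one can descend while moving {\em against} that direction. We call such paths drains. A drain issuing from a descent curve cannot cross the past of that curve, and in the plane this forces any approximate solution travelling in the missing direction to balance on a ridge. We select, by compactness, a curve that never does so. In higher dimensions there is room to circle around a line. A rapidly oscillating transverse gradient can then pull all trajectories onto the line on average, while never permitting motion along it.

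The paper is arranged as follows. Section~\ref{sec:prelim} collects the background and produces approximate solutions from Moreau envelopes. Section~\ref{sec:plane} proves the planar theorem. Section~\ref{sec:high}, which is independent of Section~\ref{sec:plane}, contains the counterexample and its consequences.

\section{Preliminaries: Subgradients and limit curves}\label{sec:prelim}
We write $B_r(x)$ for the open Euclidean ball of radius $r$ about $x$, $\overline{\bf B}$ for the closed unit ball, $\R_+$ for $[0,\infty)$, and $\lip g$ for the global Lipschitz constant of a function $g$. For a set $Q\subset\R^n$, the symbol $\co_k Q$ denotes the set of convex combinations of at most $k$ points of $Q$. Solutions of differential inclusions are locally absolutely continuous and satisfy the inclusion almost everywhere. In this section $f\colon\R^n\to\R$ is globally $\ell$-Lipschitz, with $\ell>0$.

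\subsection{Subdifferentials and slope}
Our terminology is that of \cite{VA,DIL}.

\smallskip
\begin{definition}[Subdifferentials]
{\rm A vector $v$ is a {\em Fr\'echet subgradient} of $f$ at $x$ if $f(x+u)\geq f(x)+\langle v,u\rangle+o(\|u\|)$ as $u\to0$. The {\em limiting subdifferential} $\partial f(x)$ is the set of all limits of Fr\'echet subgradients at points tending to $x$. The point $x$ is {\em lower-critical} if $0\in\partial f(x)$.}
\end{definition}
\smallskip

The mapping $\partial f$ has closed graph and nonempty values contained in $\ell\overline{\bf B}$, and hence so does $\co_k\partial f$. For Lipschitz functions one has $\partial(f+g)\subset\partial f+\partial g$. At a point of strict differentiability, $\partial f$ is a singleton. For these facts see \cite[Chapters 8--10]{VA}. The limiting slope is given by $\slof(x)=d(0,\partial f(x))$ \cite{DIL}, and the reader may take this formula as its definition. It is a lower-semicontinuous function of $x$.

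Alongside (\ref{eq:sys}) we consider the partially convexified systems
\begin{equation}\label{eq:sysk}
\dot x(t)\in-\co_k\partial f(x(t))\quad\textrm{ for a.e. } t .
\end{equation}
The case $k=1$ is (\ref{eq:sys}), and the case $k=n+1$ is the Clarke system. We will use the following standard closure result \cite[Section 1.4]{AC}.

\smallskip
\begin{theorem}[Convergence theorem]\label{thm:conv}
Let $\Phi\colon\R^n\rightrightarrows\R^n$ have closed graph and bounded range. Suppose that Lipschitz curves $u_j$ and mappings $z_j$ both converge uniformly to $u$ on an interval, and that $\dot u_j(t)\in\Phi(z_j(t))$ for a.e.\ $t$. Then $\dot u(t)\in\conv\Phi(u(t))$ for a.e.\ $t$.
\end{theorem}

\subsection{Dissipative curves and changes of time}
We need a form of (\ref{eq:des}) that passes easily to limits.

\smallskip
\begin{definition}[Dissipative curves]
{\rm An $\ell$-Lipschitz curve $\gamma$ is {\em dissipative} if, for all times $a\leq b$,
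\begin{equation}\label{eq:diss}
f(\gamma(a))-f(\gamma(b))\geq\mu\max\big\{\mu(b-a),\,\|\gamma(b)-\gamma(a)\|\big\},\quad\textrm{where }\mu:=\min_{[a,b]}\slof\circ\gamma .
\end{equation}}
\end{definition}

Finite concatenations of dissipative curves are dissipative. So are locally uniform limits, because $\slof$ is lower-semicontinuous. Along a dissipative curve $f$ is nonincreasing, and it is strictly decreasing as long as the curve avoids lower-critical points. Letting $b\downarrow a$ in (\ref{eq:diss}), we see that a dissipative curve satisfies (\ref{eq:des}), and that
\begin{equation}\label{eq:speed}
\|\dot\gamma(t)\|\geq\ell^{-1}\slof(\gamma(t))^2\quad\textrm{ whenever }\dot\gamma(t)\textrm{ exists}.
\end{equation}
The next lemma reduces (\ref{eq:sysk}) to a question about directions.

\smallskip
\begin{lemma}[Change of time]\label{lem:time}
Fix $k\geq1$. For a Lipschitz curve $\gamma\colon[0,T)\to\R^n$, define
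$$r_\gamma(t):=\sup\big(\{0\}\cup\{r>0:\ r\dot\gamma(t)\in-\co_k\partial f(\gamma(t))\}\big).$$
\begin{enumerate}
\item[(a)] If $\|\dot\gamma\|$ and $r_\gamma$ are essentially bounded away from zero on compact subsets of $[0,T)$, then an increasing, locally bi-Lipschitz change of time turns $\gamma$ into a solution of (\ref{eq:sysk}).
\item[(b)] Suppose that $T=\infty$ and that $\gamma$ is dissipative. Let $T_0\in[0,\infty]$ be the first time at which $\gamma$ meets a lower-critical point. If $r_\gamma$ is essentially bounded away from zero on compact subsets of $[0,T_0)$, then there is a Lipschitz curve on $[0,\infty)$ that starts at $\gamma(0)$ and satisfies (\ref{eq:sysk}) and (\ref{eq:des}).
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $\co_k\partial f$ has closed graph and bounded range, $r_\gamma$ is measurable, the supremum is attained a.e., and $r_\gamma\leq\ell/\|\dot\gamma\|$. Hence $\theta(t):=\int_0^t r_\gamma^{-1}$ is locally bi-Lipschitz, and $x:=\gamma\circ\theta^{-1}$ satisfies $\dot x(\theta(t))=r_\gamma(t)\dot\gamma(t)$ a.e.

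(b) If $T_0=0$, take the constant curve. Otherwise, by (\ref{eq:speed}), part (a) applies on $[0,T_0)$. It gives an $\ell$-Lipschitz solution $x\colon[0,T_1)\to\R^n$, which inherits (\ref{eq:des}). If $T_1<\infty$, then $x$ has a limit at $T_1$, and this limit is lower-critical. This is clear when $T_0<\infty$. When $T_0=\infty$, a limit that is not lower-critical would give $f(\gamma(t))\to-\infty$ by (\ref{eq:diss}), which is absurd. We may therefore continue $x$ as a constant.
\end{proof}

\subsection{Moreau envelopes and limit curves}
For $\lambda>0$, consider the Moreau envelope and its field of descent velocities,
$$f_\lambda(x):=\min_z\Big\{f(z)+\frac{\|z-x\|^2}{2\lambda}\Big\},\qquad G_\lambda(x):=\Big\{\frac{z-x}{\lambda}:\ z\textrm{ attains the minimum}\Big\}.$$
The functions $f_\lambda$ are $\ell$-Lipschitz and converge uniformly to $f$ as $\lambda\downarrow0$, and $f_\lambda-\|\cdot\|^2/(2\lambda)$ is concave. The mapping $G_\lambda$ has closed graph and nonempty values. Directly from the definitions, every $w\in G_\lambda(x)$ satisfies
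\begin{equation}\label{eq:G1}
w\in-\partial f(x+\lambda w),\qquad\|w\|\leq\ell,
\end{equation}
and
\begin{equation}\label{eq:G2}
f_\lambda(x+v)\leq f_\lambda(x)-\langle w,v\rangle+\frac{\|v\|^2}{2\lambda}\quad\textrm{ for all } v\in\R^n .
\end{equation}
The following lemma is a special case of \cite{BCC,AnCo}. We include their short argument.

\smallskip
\begin{lemma}[Trajectories of the envelope]\label{lem:env}
From every point there is a solution of $\dot u\in G_\lambda(u)$ on $[0,\infty)$. Every solution satisfies $(f_\lambda\circ u)'=-\|\dot u\|^2$ a.e.
\end{lemma}
\begin{proof}
Suppose that a curve $u$ and the function $f_\lambda\circ u$ are differentiable at $t$. Applying (\ref{eq:G2}) to forward and backward increments gives $(f_\lambda\circ u)'(t)=-\langle w,\dot u(t)\rangle$ for all $w\in G_\lambda(u(t))$, and so for all $w\in\conv G_\lambda(u(t))$. The stated identity therefore holds even for solutions of $\dot u\in\conv G_\lambda(u)$.

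Let $u_j$ be an explicit Euler polygon for $G_\lambda$ with step $1/j$, starting at the given point. For integers $T>0$, inequality (\ref{eq:G2}) yields
$$\Big(1-\frac1{2j\lambda}\Big)\int_0^T\|\dot u_j\|^2\leq f_\lambda(u_j(0))-f_\lambda(u_j(T)).$$
By Theorem~\ref{thm:conv}, a subsequence converges locally uniformly to a solution $u$ of the convexified inclusion, and the right-hand side then tends to $\int_0^T\|\dot u\|^2$. Hence the weak convergence $\dot u_j\to\dot u$ in $L^2(0,T)$ is strong. Since $G_\lambda$ has closed graph, $\dot u\in G_\lambda(u)$ a.e.
\end{proof}

\smallskip
\begin{definition}[Limit curves]
{\rm A {\em limit curve} is a locally uniform limit on $[0,\infty)$ of solutions of $\dot u_j\in G_{\lambda_j}(u_j)$, where $\lambda_j\to0$ and the initial points are arbitrary. A continuous curve is a {\em broken limit curve} if its domain splits into finitely many intervals, on each of which it agrees with a time translate of a limit curve.}
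\end{definition}
\smallskip

By the Arzel\`a--Ascoli theorem, a limit curve starts at every point. By a diagonal argument, locally uniform limits of limit curves are limit curves. Moreover, limit curves are dissipative. Indeed, with $\mu$ as in (\ref{eq:diss}), relation (\ref{eq:G1}) and lower-semicontinuity of $\slof$ give $\|\dot u_j\|\geq\mu-o(1)$ a.e.\ on $[a,b]$, and (\ref{eq:diss}) follows from the identity in Lemma~\ref{lem:env}. We obtain at once the following benchmark.

\smallskip
\begin{proposition}[Averages of $n$ subgradients suffice]\label{prop:n}
From every point of $\R^n$ there is a Lipschitz curve on $[0,\infty)$ satisfying (\ref{eq:des}) and (\ref{eq:sysk}) with $k=n$.
\end{proposition}
\begin{proof}
Let $\gamma$ be a limit curve from the given point. By (\ref{eq:G1}) and Theorem~\ref{thm:conv}, we have $\dot\gamma\in-\conv\partial f(\gamma)$ a.e. When $\dot\gamma(t)\neq0$, some multiple $r\dot\gamma(t)$ with $r\geq1$ lies on the boundary of this compact convex set. Carath\'eodory's theorem, applied in a supporting hyperplane, places that multiple in $-\co_n\partial f(\gamma(t))$. Now use (\ref{eq:speed}) and Lemma~\ref{lem:time}(b).
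\end{proof}

\section{Existence of subgradient curves in the plane}\label{sec:plane}
Until the final theorem of this section, $f\colon\R^2\to\R$ is $\ell$-Lipschitz, and we fix an initial point $\bar x$.

\subsection{Selecting a curve}
Nothing in the definition of a limit curve prevents it from sliding along a ridge. We therefore prescribe, at each point $q$, a preferred limit curve $\beta_q$ by which to leave $q$.

If $q$ is lower-critical, let $\beta_q$ be any limit curve starting at $q$. Otherwise we first take a single projection step, of the kind used in \cite{DIL}. For small $h>0$, let $q_h$ be a nearest point to $q$ in the sublevel set $[f\leq f(q)-h]$. Since $q$ is not a local minimizer, $q_h$ exists and tends to $q$ as $h\downarrow0$. Choose a limit curve $\beta_{q,h}$ starting at $q_h$, and let $\beta_q$ be a locally uniform limit of $\beta_{q,h}$ along some sequence $h\downarrow0$. Then $\beta_q$ is a limit curve starting at $q$.

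For a finite set $F\subset\R^2$, let $\mathcal S_F$ consist of the broken limit curves $\sigma\colon[0,\infty)\to\R^2$ with $\sigma(0)=\bar x$ that obey the following rule: if $\sigma$ first visits a point $q\in F$ at time $t$, then $\sigma(t+\theta)=\beta_q(\theta)$ for all small $\theta\geq0$.

\smallskip
\begin{lemma}[Selection]\label{lem:select}
There is a dissipative curve $\gamma\colon[0,\infty)\to\R^2$ that, for every finite set $F$, is a locally uniform limit of curves in $\mathcal S_F$.
\end{lemma}
\begin{proof}
Each set $\mathcal S_F$ is nonempty: follow $\beta_{\bar x}$, and switch to $\beta_q$ whenever a point $q\in F$ is met for the first time. Moreover $\mathcal S_F\cap\mathcal S_{F'}=\mathcal S_{F\cup F'}$. The $\ell$-Lipschitz curves starting at $\bar x$ form a compact metrizable space under locally uniform convergence. Hence the closures $\cl\mathcal S_F$ have a common element, which is dissipative because it is a limit of dissipative curves.
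\end{proof}

\smallskip
We will show that any such curve moves in the direction of a negative subgradient until it meets a lower-critical point.

\subsection{Drains and records}\label{sec:drain}
Denote the abscissa and the ordinate of $p\in\R^2$ by $s(p)$ and $y(p)$. In this subsection we study the consequences of a missing direction, and assume that
\begin{equation}\label{eq:miss}
-\partial f(0)\cap(\R_+\times\{0\})=\emptyset .
\end{equation}
Since $\partial f$ has closed graph and bounded range, and in view of (\ref{eq:G1}), there are a number $\delta\in(0,1)$ and a neighborhood $U$ of the origin such that, for all small $\lambda$,
\begin{equation}\label{eq:cone}
|y(w)|>\delta\,s(w)\quad\textrm{ whenever } x\in U\textrm{ and } w\in(-\partial f(x))\cup G_\lambda(x).
\end{equation}
In particular, these vectors $w$ are nonzero. Thus, within $U$, the function $f$ strictly decreases along dissipative curves, and $f_\lambda$ strictly decreases along solutions of $\dot u\in G_\lambda(u)$. Fix $R>0$ with $[-R,R]\times[-3R/\delta,3R/\delta]\subset U$, and set $V:=(-R,R)^2$.

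\smallskip
\begin{definition}[Drains]
{\rm Let $g$ be a continuous function on $\R^2$, and let $p\in V$. A {\em $g$-drain from $p$} is a $\delta^{-1}$-Lipschitz function $\alpha\colon[-R,s(p)]\to\R$ such that $\alpha(s(p))=y(p)$ and $s\mapsto g(s,\alpha(s))$ is nondecreasing. A {\em drain} is an $f$-drain.}
\end{definition}
\smallskip

The graph of a $g$-drain is thus a path in $U$ that runs leftward from $p$ and along which $g$ never increases.

\smallskip
\begin{lemma}[Existence of drains]\label{lem:drain}
Let $p\in V$.
\begin{enumerate}
\item[(a)] Let $\lambda$ be small, let $w\in G_\lambda(p)$, and let $\varsigma\in\{-1,1\}$ satisfy $\varsigma\,y(w)\geq0$. Then there is an $f_\lambda$-drain from $p$ whose graph leaves $p$ along a segment of direction $(-1,\varsigma/\delta)$.
\item[(b)] Let $\alpha_j$ be a $g_j$-drain from $p_j$, where $p_j\to p$ and $g_j\to f$ uniformly. Extend each $\alpha_j$ to the right as a constant. Then a subsequence converges uniformly, and its limit restricts to a drain from $p$.
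\item[(c)] There is a drain from $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set $v:=(-1,\varsigma/\delta)$. By (\ref{eq:cone}), we have $\langle w,v\rangle>0$. The function $t\mapsto f_\lambda(p+tv)-t^2\|v\|^2/(2\lambda)$ is concave, and by (\ref{eq:G2}) its right derivative at zero is at most $-\langle w,v\rangle$. Hence $t\mapsto f_\lambda(p+tv)$ decreases for small $t\geq0$. This gives the initial segment. By Zorn's lemma, it has a maximal leftward extension with the required properties, and this extension is defined on a closed interval. The left endpoint is $-R$, because the same argument provides a further segment from any point of $U$. This proves (a). Part (b) follows from the Arzel\`a--Ascoli theorem, and (c) follows from (a) and (b).
\end{proof}

\smallskip
Now fix a {\em base point} $z_0\in V$ with $s(z_0)<0$ and $f(z_0)>f(0)$. Fix also an open disc $W\subset V$, centered at the origin, on which $s>s(z_0)$ and $f<f(z_0)$. A drain from a point of $W$ cannot pass through $z_0$. We call it {\em upper} or {\em lower} according as it passes above or below $z_0$, and define
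$$A^+:=\{p\in W:\ p\textrm{ has an upper drain}\},\qquad A^-:=\{p\in W:\ p\textrm{ has a lower drain}\}.$$
By Lemma~\ref{lem:drain}, these sets are closed in $W$ and cover $W$.

\smallskip
\begin{definition}[Admissible paths and records]
{\rm A continuous curve $\sigma\colon[t_-,t_+]\to V$ with $\sigma(t_-)=z_0$ is an {\em admissible path} with {\em tail} $[a,t_+]$ if its restriction to the tail is a broken limit curve lying in $W$, and $f(\sigma(t))>f(\sigma(a))$ for all $t<a$. A time $t$ is a {\em record} of a curve $\sigma$ if $s(\sigma(t'))\leq s(\sigma(t))$ for all $t'\leq t$.}
\end{definition}
\smallskip

The records of a continuous curve form a closed set. Two records with no record between them have the same abscissa. The next lemma is the core of the argument.

\smallskip
\begin{lemma}[Drift along records]\label{lem:rec}
Let $\sigma$ be an admissible path.
\begin{enumerate}
\item[(a)] Let $t$ lie in the tail, and let $t'<t$ be such that $s\circ\sigma\leq s(\sigma(t))$ on $[t_-,t']$. Then $\sigma(t')$ lies strictly below every upper drain from $\sigma(t)$, and strictly above every lower one.
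\item[(b)] If $t$ lies in the tail and $\sigma(t)\in A^+\cap A^-$, then $t$ is a record.
\item[(c)] If $t_1<t_2$ are records in the tail and $\sigma$ avoids $A^-$ on $(t_1,t_2)$, then
$$y(\sigma(t_2))-y(\sigma(t_1))\geq\delta\big(s(\sigma(t_2))-s(\sigma(t_1))\big).$$
The same holds with $A^+$ and $-y$ in place of $A^-$ and $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\alpha$ be a drain from $\sigma(t)$. We have $f\leq f(\sigma(t))$ on its graph, whereas $f\circ\sigma>f(\sigma(t))$ on $[t_-,t']$. So the continuous function $y(\sigma(\cdot))-\alpha(s(\sigma(\cdot)))$ has no zero on $[t_-,t']$, and it keeps its initial sign.

(b) If $t$ is not a record, then the first time $t'$ with $s(\sigma(t'))=s(\sigma(t))$ precedes $t$. By (a), the point $\sigma(t')$ lies both strictly below and strictly above $\sigma(t)$, which is impossible.

(c) By symmetry it suffices to prove the first statement. Set $\phi:=y-\delta s$. We must show that $\phi(\sigma(t_1))\leq\phi(\sigma(t_2))$. Since $A^+$ is closed in $W$, the point $\sigma(t_2)$ has an upper drain. Hence (a) settles the case in which the two abscissas are equal.

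For each break time of $\sigma$ in $(t_1,t_2)$, cut the interval at the last record not after it and at the first record not before it. Each of the finitely many resulting intervals either has equal abscissas at its ends or has no break time in its interior. We may therefore assume that $\sigma$ is a single limit curve on $[t_1,t_2]$, and that $s_1:=s(\sigma(t_1))<s_2:=s(\sigma(t_2))$. After two more cuts, we may also assume that $t_i$ is the only record in $[t_1,t_2]$ with abscissa $s_i$, for $i=1,2$.

Choose solutions of $\dot u_j\in G_{\lambda_j}(u_j)$ on $[t_1,t_2]$ converging uniformly to $\sigma$, with $\lambda_j\to0$. Since $t_1$ is a record of $\sigma$, every limit of records of the curves $u_j$ is a record of $\sigma$. Fix numbers $s_1<r_1<r_2<s_2$. For large $j$, let $a_j<b_j$ be the first times at which $s\circ u_j$ reaches $r_1$ and $r_2$, and let $\mathcal R_j$ be the set of records of $u_j$ in $[a_j,b_j]$. We assert that, for all large $j$,
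\begin{equation}\label{eq:below}
\begin{array}{c}
\textrm{if } t\in\mathcal R_j\textrm{ and }\alpha\textrm{ is an } f_{\lambda_j}\textrm{-drain from } u_j(t),\\[2pt]
\textrm{then } u_j([t_1,t))\textrm{ lies strictly below the graph of }\alpha .
\end{array}
\end{equation}
As $f_{\lambda_j}\circ u_j$ is strictly decreasing, the arc in question does not meet the graph. It is thus enough to check the single point $u_j(t_1)$. If this check failed for infinitely many $j$, then Lemma~\ref{lem:drain}(b) would give a record $t$ of $\sigma$ with abscissa in $[r_1,r_2]$, hence in $(t_1,t_2)$, and a drain from $\sigma(t)$ that does not pass strictly above $\sigma(t_1)$. By (a), this drain would be lower, contrary to the hypothesis. This proves (\ref{eq:below}).

We draw two conclusions. First, the endpoints of each component of $[a_j,b_j]\setminus\mathcal R_j$ have equal abscissas, so by (\ref{eq:below}) the increment of $\phi\circ u_j$ over that component is positive. Second, consider a time $t\in\mathcal R_j$ at which $w:=\dot u_j(t)$ exists and lies in $G_{\lambda_j}(u_j(t))$. Then $y(w)\geq0$. Otherwise $u_j$ would be higher than $u_j(t)$ just before time $t$, while Lemma~\ref{lem:drain}(a) would give an $f_{\lambda_j}$-drain leaving $u_j(t)$ in the direction $(-1,-1/\delta)$, in violation of (\ref{eq:below}). By (\ref{eq:cone}), it follows that $\phi(w)>0$.

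Integrating the derivative of the Lipschitz function $\phi\circ u_j$ over $\mathcal R_j$ and over its complement, we obtain $\phi(u_j(a_j))\leq\phi(u_j(b_j))$. In the limit, we find records $a,b\in[t_1,t_2]$ of $\sigma$, with abscissas $r_1$ and $r_2$, such that $\phi(\sigma(a))\leq\phi(\sigma(b))$. As $r_1\downarrow s_1$ and $r_2\uparrow s_2$, these records tend to $t_1$ and $t_2$ by our normalization. The result follows.
\end{proof}

\subsection{The existence theorem}
We can now identify the direction of the selected curve.

\smallskip
\begin{proposition}[Tangents are subgradient directions]\label{prop:tan}
Let $\gamma$ be a curve as in Lemma~\ref{lem:select}. Suppose that $\gamma$ is differentiable at $t_0>0$ and that $\gamma(t_0)$ is not lower-critical. Then $r\dot\gamma(t_0)\in-\partial f(\gamma(t_0))$ for some $r>0$.
\end{proposition}
\begin{proof}
By (\ref{eq:speed}), we have $\dot\gamma(t_0)\neq0$. Shift time so that $t_0$ becomes $0$, and choose orthonormal coordinates in which
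\begin{equation}\label{eq:exp}
\gamma(t)=(ct,0)+o(t),\quad\textrm{ with } c>0 .
\end{equation}
Suppose that the conclusion fails. Then (\ref{eq:miss}) holds, and we adopt the notation of Subsection~\ref{sec:drain}. Choose $\tau>0$ so that $\gamma([-\tau,\tau])\subset V$ and $s(\gamma(t))/t\geq c/2$ for $0<|t|\leq\tau$. The function $f\circ\gamma$ is strictly decreasing on $[-\tau,\tau]$, so we may take $z_0:=\gamma(-\tau)$ as the base point. Having fixed $W$, choose $\tau_0\in(0,\tau)$ with $\gamma([-\tau_0,\tau_0])\subset W$.

Take curves $\sigma_j\in\mathcal S_{\{0\}}$ converging to $\gamma$. Let $\pi_j$ be the path that runs along the segment from $z_0$ to $\sigma_j(-\tau)$ and then agrees with $\sigma_j$ on $[-\tau,\tau_0]$. For large $j$, this path is admissible with tail $[-\tau_0,\tau_0]$, and its abscissa is negative up to time $-\tau_0$.

The first two claims show that $\gamma$ runs along a ridge.

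\smallskip
\begin{claim}[Drains on both sides]\label{cl:both}
For each $\epsilon\in(0,1)$ and all sufficiently small $t>0$, the arc $\gamma([(1-\epsilon)t,t])$ meets both $A^+$ and $A^-$. In particular, $0\in A^+\cap A^-$.
\end{claim}
\begin{proof}
Suppose that the arc misses $A^-$ for a sequence of times $t\downarrow0$. For each such $t$, choose $j$ so large that $\pi_j([(1-\epsilon)t,t])$ also misses $A^-$, and that $\|\pi_j-\gamma\|\leq t^2$ on $[-\tau,\tau_0]$. Let $t_1$ and $t_2$ be the first times at which $s\circ\pi_j$ reaches $(1-2\epsilon/3)ct$ and $(1-\epsilon/3)ct$. These times are records. By (\ref{eq:exp}), they equal $(1-2\epsilon/3)t+o(t)$ and $(1-\epsilon/3)t+o(t)$, and the corresponding ordinates are $o(t)$. Lemma~\ref{lem:rec}(c) gives $o(t)\geq\delta c\epsilon t/3$, a contradiction. The argument for $A^+$ is symmetric, and the last statement follows by closedness.
\end{proof}

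\smallskip
Consider the wedges
$$K^\pm:=\{p\neq0:\ 0\leq\delta s(p)\leq\pm y(p)\},\qquad K:=K^+\cup K^- .$$

\begin{claim}[Each wedge drains to its own side]\label{cl:wedge}
Near the origin, $K^+$ does not meet $A^-$, and $K^-$ does not meet $A^+$.
\end{claim}
\begin{proof}
By symmetry, we treat only $K^+$. Suppose that $p$ runs through a sequence in $K^+\cap A^-$ tending to the origin. Let $\alpha$ be a lower drain from $p$, and set $\rho:=y(p)>0$. Thus $0\leq s(p)\leq\rho/\delta$. For $p$ close to the origin, there is a time $t^*\geq0$, of size $O(\rho)$, such that $\gamma(t^*)\in A^+$ and the abscissa $s^*:=s(\gamma(t^*))$ satisfies
\begin{equation}\label{eq:tstar}
s(p)-\frac{\delta\rho}{2}\leq s^*\leq\max_{[-\tau,t^*]}s\circ\gamma\leq s(p).
\end{equation}
Indeed, if $s(p)=0$ we take $t^*=0$. Otherwise we use (\ref{eq:exp}) and Claim~\ref{cl:both}, with $\epsilon=\delta^2/8$ and $t=(1-\epsilon)s(p)/c$.

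Since $\alpha$ is $\delta^{-1}$-Lipschitz, we have $\alpha(s^*)\geq\rho/2$, whereas $y\circ\gamma=o(\rho)$ on $[0,t^*]$. So $\gamma(t^*)$ lies strictly below the graph of $\alpha$. The base point $\gamma(-\tau)$ lies strictly above it. In view of (\ref{eq:tstar}), some point $\gamma(t')$ with $t'\in(-\tau,t^*)$ lies on the graph. Write $s':=s(\gamma(t'))$.

We check that $s\circ\gamma\leq s^*$ on $[-\tau,t']$. This is clear if $t'\leq0$. If $t'>0$, then $\alpha(s')=o(\rho)$, and so $s'\leq s(p)-\delta\rho+o(\rho)$. By (\ref{eq:exp}), the maximum of $s\circ\gamma$ on $[-\tau,t']$ is $s'+o(\rho)$, which is less than $s^*$ by (\ref{eq:tstar}).

Now let $\alpha^*$ be an upper drain from $\gamma(t^*)$. The arc $\gamma([-\tau,t'])$ begins below the graph of $\alpha^*$, and cannot meet it because $f>f(\gamma(t^*))$ on that arc. Hence $\alpha(s')<\alpha^*(s')$, while $\alpha(s^*)>\alpha^*(s^*)$. The two graphs therefore share a point $z$ with $s'<s(z)<s^*$. Following $\alpha^*$ from $\gamma(t^*)$ to $z$, and then $\alpha$ from $z$ to $\gamma(t')$, we obtain
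$$f(\gamma(t^*))\geq f(z)\geq f(\gamma(t')).$$
This is impossible, since $t'<t^*$.
\end{proof}

\smallskip
Shrinking $W$ and $\tau_0$, we may now assume that $K^+\cap A^-=K^-\cap A^+=\emptyset$.

\smallskip
\begin{claim}[No return to the ridge]\label{cl:persist}
If an admissible path $\sigma$ has a record $t_1$ in its tail with $\sigma(t_1)\in K$, then $\sigma(t)\in K$ for all records $t\geq t_1$.
\end{claim}
\begin{proof}
Say $\sigma(t_1)\in K^+$, so that $\sigma(t_1)\notin A^-$. Suppose that $\sigma$ meets $A^-$ after time $t_1$, and let $t_2>t_1$ be the first such time. By closedness, $\sigma(t_2)\in A^+\cap A^-$, so $t_2$ is a record by Lemma~\ref{lem:rec}(b). Lemma~\ref{lem:rec}(c) then gives $\sigma(t_2)\in K^+$, contradicting $K^+\cap A^-=\emptyset$. Thus $\sigma$ avoids $A^-$ after time $t_1$, and Lemma~\ref{lem:rec}(c) yields the claim.
\end{proof}

\smallskip
It remains to see that the preferred curve $\beta_0$ falls off the ridge.

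\smallskip
\begin{claim}[Departure from the origin]\label{cl:kick}
Let $\theta>0$ be small, and suppose that $s\circ\beta_0$ takes a positive value on $[0,\theta]$. Then $\beta_0$ has a record $t\in(0,\theta]$ with $\beta_0(t)\in K$.
\end{claim}
\begin{proof}
Let $q_h$ be the projection points used to define $\beta_q$ for $q=0$. On the open disc of radius $\|q_h\|$ about the origin we have $f>f(q_h)$, so a drain from $q_h$ avoids this disc. On the other hand, the point of such a drain with abscissa $s(q_h)-u$ has squared norm at most
$$\|q_h\|^2-2u\big(s(q_h)-\delta^{-1}|y(q_h)|\big)+O(u^2)\quad\textrm{ as } u\downarrow0 .$$
We deduce that $|y(q_h)|\geq\delta s(q_h)$.

Concatenate the arc $\gamma|_{[-\tau,0]}$, the segment from $0$ to $q_h$, and the arc $\beta_{0,h}|_{[0,\theta]}$. For small $\theta$ and $h$, this is an admissible path whose tail is the last arc. If $s(q_h)\geq0$, then the tail begins with a record, located at $q_h\in K$. If $s(q_h)<0$, then the first record in the tail, if there is one, has abscissa zero. It is not located at the origin, since $f<f(0)$ on the tail, and so it too is located in $K$. In both cases, Claim~\ref{cl:persist} shows that the path lies in $K$ at every record in its tail.

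Fix $r$ with $0<r<\max_{[0,\theta]}s\circ\beta_0$. For small $h$ in the sequence defining $\beta_0$, the curve $\beta_{0,h}$ reaches abscissa $r$ during $[0,\theta]$. At the first time it does so, we have $|y|\geq\delta r$. Any cluster point of these times is a record of $\beta_0$ with the required property.
\end{proof}

\smallskip
We can now finish. For large $j$, set $t_j:=\inf\{t:\ s(\pi_j(t))>0\}$. This time lies in $(-\tau_0,\tau_0)$, and it is a record with abscissa zero. If $\pi_j(t_j)\neq0$, then $\pi_j(t_j)\in K$. Suppose instead that $\pi_j(t_j)=0$. This is the first visit of $\sigma_j$ to the origin, because $f\circ\sigma_j$ is nonincreasing and is strictly decreasing near $t_j$. By the definition of $\mathcal S_{\{0\}}$, the path $\pi_j$ then follows $\beta_0$ for a while. By the choice of $t_j$ and Claim~\ref{cl:kick}, it has records located in $K$ arbitrarily soon after $t_j$.

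In either case, Claim~\ref{cl:persist} shows that $\pi_j$ lies in $K$ at every record after $t_j$. Fix $r$ with $0<r<s(\gamma(\tau_0))$, apply this to the first time at which $s\circ\pi_j$ reaches $r$, and let $j\to\infty$. We find a time $t\in[-\tau_0,\tau_0]$ with $s(\gamma(t))=r$ and $|y(\gamma(t))|\geq\delta r$. Necessarily $0<t\leq2r/c$, and so for small $r$ this contradicts (\ref{eq:exp}).
\end{proof}

\smallskip
\begin{theorem}[Existence of subgradient curves in the plane]\label{thm:plane}
Consider a locally Lipschitz function $f\colon\R^2\to\R$ and a point $\bar x\in\R^2$. Then there are $T\in(0,\infty]$ and a Lipschitz curve $x\colon[0,T)\to\R^2$ with $x(0)=\bar x$ and with the following properties.
\begin{description}
\item[Subgradient system:] $\dot x(t)\in-\partial f(x(t))$ for a.e.\ $t$.
\item[Near-steepest descent:] $(f\circ x)'(t)\leq-\slof(x(t))\,\|\dot x(t)\|\leq-\slof(x(t))^2$ for a.e.\ $t$.
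\end{description}
If $f$ is globally Lipschitz, then we may take $T=\infty$.
\end{theorem}
\begin{proof}
Suppose first that $f$ is $\ell$-Lipschitz, and let $\gamma$ be given by Lemma~\ref{lem:select}. By Proposition~\ref{prop:tan}, the function $r_\gamma$ of Lemma~\ref{lem:time}, taken with $k=1$, is at least $\slof(\gamma(t))/\ell$ for a.e.\ time $t$ before $\gamma$ meets a lower-critical point. Lemma~\ref{lem:time}(b) then gives the required curve on $[0,\infty)$. In general, replace $f$ by a globally Lipschitz function that agrees with it near $\bar x$, and restrict the resulting curve to a short interval.
\end{proof}

\smallskip
The theorem also holds on the real line, as one sees by adding a dummy variable.

\section{Subgradient curves in higher dimensions}\label{sec:high}
In this section $n\geq3$ and $m:=n-1$. We write points of $\R^n$ as $x=(s,y)\in\R\times\R^m$, and we set $e_1:=(1,0)$. The counterexample is a perturbation of the linear function $-s$.

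The construction borrows three classical ideas. Confinement by a rapidly oscillating field is the principle of the Paul trap \cite{Paul}, and we analyze it with a corrector from averaging theory \cite{SVM}. Loops that have a prescribed mean and stay in a prescribed set are the basic tool of convex integration \cite{Gromov}. Finally, we spread local obstructions through space in the manner of Wilson's plugs \cite{Wilson}.

\subsection{An array of traps}
Choose smooth, nonnegative, $1$-periodic functions $\psi_1,\ldots,\psi_m$ on $\R$, with mean one and pairwise disjoint supports. Define the loop
$$\Gamma(\theta):=(\psi_1(\theta)-1,\ldots,\psi_m(\theta)-1).$$
It has mean zero. At most one coordinate of $\Gamma(\theta)$ differs from $-1$, so any convex combination of $m-1$ values of $\Gamma$ has a coordinate equal to $-1$. Hence
\begin{equation}\label{eq:loop}
\|v\|\geq1\quad\textrm{ for all } v\in\co_{n-2}\Gamma(\R).
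\end{equation}
We need a field that runs through this loop, averages to nearly zero over lengths comparable to a scale $r$, and changes only slowly with $r$.

\smallskip
\begin{lemma}[Oscillation at every scale]\label{lem:osc}
For each $\kappa>0$, there are constants $C,L>0$ and a smooth mapping $a\colon\R\times(0,\infty)\to\R^m$, with values in $\Gamma(\R)$, such that for all $(s,r)$
$$r\|\nabla a\|+r^2\|\nabla^2a\|\leq C,\qquad r\|\partial_ra\|\leq\kappa,\qquad\Big\|\int_0^1a(s+Lru,r)\,du\Big\|\leq\kappa .$$
\end{lemma}
\begin{proof}
Since $\Gamma$ is smooth and periodic with mean zero, the Riemann--Lebesgue lemma shows that
$$\frac1{2\pi}\int_0^{2\pi}\Gamma(M\sin\theta+b)\,d\theta=\frac1\pi\int_{-1}^1\frac{\Gamma(Mu+b)}{\sqrt{1-u^2}}\,du$$
tends to zero as $M\to\infty$, uniformly in $b\in\R$. Fix $M$ so that its norm is always at most $\kappa/4$. Let $\zeta\colon\R\to[0,1]$ be smooth, supported in $(-1,1)$, and equal to one on $[-\frac12,\frac12]$. For an integer $N\geq2$, define
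$$a(s,r):=\Gamma\Big(M\sum_{j\in\Z}\zeta(\log_Nr-j)\,\sin(s/N^j)\Big).$$
For $N^j\leq r\leq N^{j+1}$, only two terms are present, and
$$a(s,r)=\Gamma\big(M_1\sin(s/N^j)+M_2\sin(s/N^{j+1})\big),$$
where $M_1,M_2\in[0,M]$ depend on $r$ and at least one of them equals $M$. Differentiation gives the first estimate, with $C$ depending on $N$. It also gives $r\|\partial_ra\|=O(1/\log N)$.

The function $a(\cdot,r)$ has period $2\pi N^{j+1}\leq2\pi Nr$. Its mean is
$$\frac1{2\pi}\int_0^{2\pi}\Gamma(M_1\sin N\theta+M_2\sin\theta)\,d\theta .$$
Freezing the slow term on intervals of length $2\pi/N$, we see that this differs by $O(1/N)$ from the average of $\Gamma(M_1\sin\theta_1+M_2\sin\theta_2)$ over $[0,2\pi]^2$. The latter has norm at most $\kappa/4$, by the choice of $M$. Fix $N$ so large that $r\|\partial_ra\|\leq\kappa$ and the mean has norm at most $\kappa/2$. The average over any interval of length $Lr$ differs from the mean by $O(N/L)$, so a large $L$ completes the proof.
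\end{proof}

\smallskip
Next we need a bounded transverse potential that drives every trajectory into a discrete set in finite time. From now on, $r=r(y)$ denotes the distance from $y$ to $\Z^m$.

\smallskip
\begin{lemma}[A potential with conical singularities]\label{lem:pot}
There are a bounded Lipschitz function $g\colon\R^m\to\R$, smooth off $\Z^m$, and constants $c,C>0$ such that
$$c\leq\|\nabla g\|\leq\tfrac14\quad\textrm{ and }\quad\|\nabla^2g\|\leq C/r\quad\textrm{ on }\R^m\setminus\Z^m .$$
\end{lemma}
\begin{proof}
Let $\varphi$ be a smooth $2$-periodic function whose critical points are exactly the integers, and which satisfies $\varphi(t)=\varphi(j)+(-1)^j(t-j)^2$ for $j\in\Z$ and $|t-j|\leq\frac13$. The critical set of $g_0(y):=\sum_i\varphi(y_i)$ is $\Z^m$. For $z\in\Z^m$, unit vectors $\omega$, and $r\leq\frac13$, we have $g_0(z+r\omega)=g_0(z)+r^2Q_z(\omega)$, where $Q_z$ is a nondegenerate quadratic form.

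Choose a smooth function $\psi$ on $[0,\frac13]$ with $\psi'>0$, with $\psi(r)=r$ near $0$, and with $\psi(r)=r^2$ near $\frac13$. On each ball $B_{1/3}(z)$, replace $g_0$ by $g_0(z)+\psi(r)Q_z(\omega)$. Since $Q_z$ and its spherical gradient have no common zero on the sphere, the new function has nonzero gradient off $\Z^m$. It is periodic, and near each $z$ it is, up to a constant, positively homogeneous of degree one in $y-z$. A small positive multiple of it has the required properties.
\end{proof}

\smallskip
We combine the two lemmas along the family of parallel lines $\Lambda:=\R\times\Z^m$.

\smallskip
\begin{proposition}[Traps]\label{prop:trap}
There are a bounded Lipschitz function $H\colon\R^n\to\R$, smooth off $\Lambda$, and constants $\kappa_0,\eta_0,C_0>0$ with the following property. For $0<\eta\leq\eta_0$, every solution of
\begin{equation}\label{eq:trap}
\dot x\in e_1-\eta\,\co_{n-2}\partial H(x)+\kappa_0\eta\,\overline{\bf B}
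\end{equation}
meets $\Lambda$ only on a null set of times, and its interval of definition has length at most $C_0/\eta$.
\end{proposition}
\begin{proof}
Take $g$ and $c$ from Lemma~\ref{lem:pot}. Let $\chi\colon[0,\infty)\to[0,1]$ be smooth, equal to one near $0$, and equal to zero on $[\frac14,\infty)$. Set $\kappa_0:=c/4$, and take $a$ and $L$ from Lemma~\ref{lem:osc} with $\kappa:=\kappa_0/(2+\sup_r r|\chi'(r)|)$. For $y=z+r\omega$, with $z\in\Z^m$, $\|\omega\|=1$, and $0<r<\frac13$, define
$$h(s,y):=\chi(r)\,\langle a(s,r),y-z\rangle ,$$
and set $h=0$ elsewhere. Put $H(s,y):=g(y)+h(s,y)$. The function $h$ is bounded and continuous. Off $\Lambda$ it is smooth, with $\nabla h=O(1)$ and $\nabla^2h=O(1/r)$. In particular, $H$ is bounded and Lipschitz. We compute
\begin{equation}\label{eq:grad}
\nabla_yh=\chi\,a+\big(\chi\,\langle r\partial_ra,\omega\rangle+r\chi'\,\langle a,\omega\rangle\big)\,\omega ,
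\end{equation}
so that, by the choice of $\kappa$,
\begin{equation}\label{eq:avg}
\Big\|\int_0^1\nabla_yh(s+Lru,y)\,du\Big\|\leq\frac c4\quad\textrm{ off }\Lambda .
\end{equation}

\smallskip
\begin{claim}[No motion along the lines]\label{cl:slide}
If $x\in\Lambda$, then the $y$-component of every vector in $\co_{n-2}\partial H(x)$ has norm at least $\frac12$.
\end{claim}
\begin{proof}
By (\ref{eq:loop}), it suffices to show that every Fr\'echet subgradient of $H$, at a point on or near $\Lambda$, has its $y$-component $v$ within distance $\frac12$ of the compact set $\Gamma(\R)$. At points near $\Lambda$ but not on it, (\ref{eq:grad}) gives $\|v-a\|\leq\frac14+\kappa\leq\frac12$. At a point $(s,z)\in\Lambda$ we have, uniformly over unit vectors $\omega$,
$$r\langle v,\omega\rangle+o(r)\leq H(s,z+r\omega)-H(s,z)\leq\frac r4+r\langle a(s,r),\omega\rangle\quad\textrm{ as } r\downarrow0 .$$
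Hence $\|v-a(s,r)\|\leq\frac14+o(1)$.
\end{proof}

\smallskip
Let $x=(s,y)$ solve (\ref{eq:trap}). At almost every time at which $y\in\Z^m$, we have $\dot y=0$, while Claim~\ref{cl:slide} gives $\|\dot y\|\geq\eta(\frac12-\kappa_0)>0$. These times therefore form a null set. Consequently, almost everywhere,
\begin{equation}\label{eq:ode}
\dot s=1+O(\eta),\qquad\dot y=-\eta\,(\nabla g+\nabla_yh+\xi),\quad\textrm{ with }\|\xi\|\leq c/4 .
\end{equation}
Here and below, the implied constants are independent of $\eta$ and of the solution.

We now correct $g$ to a strict Lyapunov function. Off $\Lambda$, define
$$b(s,y):=\langle\nabla g(y),\nabla_yh(s,y)\rangle,\qquad P(s,y):=-Lr\int_0^1(1-u)\,b(s+Lru,y)\,du .$$
Both functions vanish for $r\geq\frac14$ and are smooth off $\Lambda$. Since $b=O(1)$ and $\nabla b=O(1/r)$, we have $P=O(r)$ and $\nabla P=O(1)$. Thus $P$, extended by zero to $\Lambda$, is bounded and Lipschitz. Integration by parts gives
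$$\partial_sP=b-\bar b,\quad\textrm{ where }\quad\bar b(s,y):=\int_0^1b(s+Lru,y)\,du ,$$
and (\ref{eq:avg}) gives $|\bar b|\leq\frac c4\|\nabla g\|$. Using (\ref{eq:ode}), we find that almost everywhere along the solution
\begin{align*}
\frac d{dt}\,(g+\eta P)&=-\eta\big(\|\nabla g\|^2+b+\langle\nabla g,\xi\rangle\big)+\eta\,(b-\bar b)+O(\eta^2)\\
&\leq-\eta\,\|\nabla g\|\Big(\|\nabla g\|-\frac c2\Big)+O(\eta^2)\ \leq\ -\frac{c^2}2\,\eta+O(\eta^2).
\end{align*}
For a suitable $\eta_0\in(0,1]$ and all $\eta\leq\eta_0$, the right-hand side is at most $-c^2\eta/4$. Since $g+\eta P$ is Lipschitz, and bounded uniformly in such $\eta$, the bound on the length of the interval follows.
\end{proof}

\subsection{Main results}
Proposition~\ref{prop:trap} already shows that the function $-s+\eta H$ has no long subgradient curves. To exclude short ones as well, we insert thin layers of traps wherever the function is still smooth. We do so in a way that later insertions cannot undo.

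\smallskip
\begin{lemma}[Inserting traps]\label{lem:plug}
Let $f\colon\R^n\to\R$ satisfy $\lip(f+s)\leq\frac14$, and suppose that $f$ is ${\bf C}^1$-smooth on a nonempty open set $\Omega$. Let $\epsilon,\theta>0$. Then there are a function $\phi$ with $\lip\phi\leq\epsilon$, a relatively closed set $\Sigma\subset\Omega$ that is a countable union of segments, and a number $\epsilon'>0$, such that $f+\phi$ is ${\bf C}^1$-smooth on $\Omega\setminus\Sigma$ and the following holds. Whenever
$$\lip(F+s)\leq\tfrac14\quad\textrm{ and }\quad\lip(F-f-\phi)\leq\epsilon',$$
the system $\dot x\in-\co_{n-2}\partial F(x)$ has these two properties.
\begin{enumerate}
\item[(a)] Every solution meets $\Sigma$ only on a null set of times.
\item[(b)] No solution on $[0,\theta]$ starts in $\Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
With the notation of Proposition~\ref{prop:trap}, set $\eta:=\min\{\eta_0,\epsilon/(4\lip H)\}$ and $\epsilon':=\kappa_0\eta/4$. Using a compact exhaustion, cover $\Omega$ by countably many balls $B_{\rho_j}(p_j)$ with $5\rho_j\leq\theta$, in such a way that the balls $B_{3\rho_j}(p_j)$ lie in $\Omega$, form a locally finite family there, and satisfy
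\begin{equation}\label{eq:flat}
\|\nabla f-\nabla f(p_j)\|\leq\epsilon'\quad\textrm{ on } B_{3\rho_j}(p_j).
\end{equation}
Write $p_j=(s_j,y_j)$. Choose pairwise distinct numbers $s_j'\in(s_j+\rho_j,s_j+2\rho_j)$, and consider the flat discs
$$D_j:=\{(s_j',y):\ \|y-y_j\|\leq2\rho_j\}\subset B_{3\rho_j}(p_j).$$
These discs are compact, disjoint, and locally finite in $\Omega$. Hence they have pairwise disjoint open neighborhoods $N_j\subset B_{3\rho_j}(p_j)$. Choose a closed solid ellipsoid $E_j\subset N_j$ with $D_j\subset\inter E_j$. Choose also a smooth function $\chi_j\colon\R^n\to[0,1]$ that equals one on $E_j$ and has compact support in $N_j$.

We align the traps with the local direction of descent. Set $c_j:=\|\nabla f(p_j)\|\in[\frac34,\frac54]$, and let $O_j$ be an orthogonal matrix with $-O_j\nabla f(p_j)=c_je_1$. For a scale $\lambda_j>0$, to be chosen below, define
$$H_j(x):=\lambda_jH(O_jx/\lambda_j),\qquad\Lambda_j:=\lambda_jO_j^{-1}\Lambda .$$
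Before cutting $H_j$ off, we smooth it outside $E_j$. Let $\varrho_j\geq0$ be a smooth $1$-Lipschitz function with zero set $E_j$, let $\nu$ be a smooth probability density supported in the unit ball, and set
$$\widetilde H_j(x):=\int H_j(x+\varrho_j(x)u)\,\nu(u)\,du .$$
Then $\widetilde H_j=H_j$ on $E_j$, $\lip\widetilde H_j\leq2\lip H$, and $|\widetilde H_j|\leq\lambda_j\sup|H|$. A change of variables shows that $\widetilde H_j$ is smooth off $E_j$. Differentiation under the integral shows that it is smooth near each point of $E_j\setminus\Lambda_j$. Define
$$\phi:=\sum_jc_j\eta\,\chi_j\widetilde H_j,\qquad\Sigma:=\bigcup_j(\Lambda_j\cap E_j).$$
We require $\lambda_j\sup|H|\,\lip\chi_j\leq\lip H$. Each summand then has Lipschitz constant at most $4\eta\lip H\leq\epsilon$. The summands have disjoint compact supports, so $\lip\phi\leq\epsilon$. By local finiteness, $\Sigma$ is closed in $\Omega$ and $f+\phi$ is ${\bf C}^1$-smooth on $\Omega\setminus\Sigma$.

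Now let $F$ be as in the statement, and let $x$ be a solution. Observe that $\|\dot x-e_1\|\leq\frac14$ a.e. By (\ref{eq:flat}) and the sum rule,
$$\partial F\subset\nabla f(p_j)+c_j\eta\,\partial H_j+2\epsilon'\,\overline{\bf B}\quad\textrm{ on }\inter E_j ,$$
and $2\epsilon'\leq c_j\kappa_0\eta$. Hence, as long as $x$ stays in $\inter E_j$, the rescaled curve $t\mapsto\lambda_j^{-1}O_jx(\lambda_jt/c_j)$ solves (\ref{eq:trap}). By Proposition~\ref{prop:trap}, the curve $x$ meets $\Lambda_j\cap\inter E_j$ only on a null set of times. The rest of $\Lambda_j\cap E_j$ is a finite set, and $x$ is injective because $\dot s\geq\frac34$. This proves (a).

The same proposition shows that $x$ cannot stay in $\inter E_j$ throughout an interval longer than $2C_0\lambda_j/\eta$. Suppose that $x$ is defined on $[0,\theta]$ and starts in $B_{\rho_j}(p_j)$. It reaches the hyperplane $s=s_j'$ by time $4\rho_j$. Its $y$-component has then moved by at most $\rho_j$, so it arrives in $D_j$. Let $\theta_j>0$ be the smaller of $\rho_j$ and half the distance from $D_j$ to the boundary of $E_j$. The curve then remains in $\inter E_j$ for a further time $\theta_j$. Since $\theta_j$ does not depend on $\lambda_j$, we may require in advance that $2C_0\lambda_j/\eta<\theta_j$. With this choice, (b) holds.
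\end{proof}

\smallskip
\begin{theorem}[A Lipschitz function with no subgradient curves]\label{thm:none}
For every $n\geq3$ and every $\epsilon\in(0,\frac14]$, there is a Lipschitz function $f\colon\R^n\to\R$ with the following properties.
\begin{description}
\item[Near-linearity:] $\lip(f+s)\leq\epsilon$. In particular, $f$ has no Clarke critical points.
\item[Regularity:] $f$ is strictly differentiable off a countable union of segments.
\item[Nonexistence:] Every absolutely continuous curve satisfying
\begin{equation}\label{eq:ray}
\dot x(t)\in-\R_+\co_{n-2}\partial f(x(t))\quad\textrm{ for a.e. } t
\end{equation}
is constant.
\end{description}
In particular, the system $\dot x\in-\partial f(x)$ has no solution on any interval of positive length.
\end{theorem}
\begin{proof}
Begin with $f_0:=-s$ and $\Omega_0:=\R^n$. For $i\geq1$, apply Lemma~\ref{lem:plug} to $f_{i-1}$ and $\Omega_{i-1}$, with $\theta=1/i$ and with tolerance
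$$\epsilon_i:=2^{-i}\min\{\epsilon,\epsilon_1',\ldots,\epsilon_{i-1}'\}.$$
This produces $\phi_i$, $\Sigma_i$, and $\epsilon_i'$. Set $f_i:=f_{i-1}+\phi_i-\phi_i(0)$ and $\Omega_i:=\Omega_{i-1}\setminus\Sigma_i$. Since $\lip(f_i+s)\leq\epsilon$, the induction continues. The functions $f_i$ converge locally uniformly to a function $f$ that satisfies
$$\lip(f+s)\leq\epsilon\quad\textrm{ and }\quad\lip(f-f_i)\leq2^{-i}\min\{\epsilon,\epsilon_i'\}\ \textrm{ for all } i\geq1 .$$
Near a point outside $\Sigma:=\bigcup_i\Sigma_i$, each $f_i$ is ${\bf C}^1$-smooth. As $\lip(f-f_i)\to0$, the function $f$ is strictly differentiable at that point.

The conclusions of Lemma~\ref{lem:plug} apply to $F=f$ at every stage. Suppose that $x$ solves $\dot x\in-\co_{n-2}\partial f(x)$ on an interval $[0,T]$ with $T>0$. By part (a), there is a time $t<T$ with $x(t)\notin\Sigma$. Then $x(t)\in\Omega_{i-1}$ for every $i$, which contradicts part (b) as soon as $1/i\leq T-t$. So no such solution exists.

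Finally, suppose that a nonconstant absolutely continuous curve $x$ on a compact interval satisfies (\ref{eq:ray}). Write $x=\gamma\circ l$, where $l$ is the arclength function and $\gamma$ has unit speed. The absolutely continuous function $l$ maps null sets to null sets, and it maps the set where $l'=0$ to a null set. Hence $\gamma$ also satisfies (\ref{eq:ray}). Every vector in $\co_{n-2}\partial f$ has norm at least $\frac34$, so Lemma~\ref{lem:time}(a) turns $\gamma$ into a solution of the kind just excluded.
\end{proof}

\smallskip
\begin{remark}[Size of the singular set]
{\rm The exceptional set in Theorem~\ref{thm:none} has $\sigma$-finite length, and it cannot be replaced by a set of length zero. Indeed, suppose that a Lipschitz function is strictly differentiable off a set of one-dimensional Hausdorff measure zero. By (\ref{eq:speed}) and the area formula, a limit curve lies outside that set at almost all times before it meets a lower-critical point. At such times $\conv\partial f=\partial f$. So Theorem~\ref{thm:conv} and Lemma~\ref{lem:time}(b) yield a solution of (\ref{eq:sys}) from every point.}
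\end{remark}
\smallskip

We can now measure how much convexification the subgradient system requires.

\smallskip
\begin{corollary}[The number of subgradients needed]
Let $k(n)$ be the least integer $k\geq1$ such that (\ref{eq:sysk}) has a local solution for every Lipschitz function on $\R^n$ and every initial point. Then $k(1)=k(2)=1$, and $n-1\leq k(n)\leq n$ for $n\geq3$. In particular, the system (\ref{eq:sys}) is always solvable if and only if $n\leq2$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:plane}, Theorem~\ref{thm:none}, and Proposition~\ref{prop:n}.
\end{proof}

\smallskip
We have not determined which of the two remaining values $k(n)$ takes when $n\geq3$.

Our last consequence concerns the sweeping process $\dot x(t)\in-N_{C(t)}(x(t))$, in which closed sets $C(t)\subset\R^n$ move in a Lipschitz fashion. Solutions always exist when $N$ is the Clarke normal cone \cite{Ben,CG}. For the limiting normal cone, they exist when the moving set is definable in an o-minimal structure \cite{GR,BR}. The following shows that some such hypothesis is necessary.

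\smallskip
\begin{corollary}[Sweeping by limiting normals]\label{cor:sweep}
For every $n\geq3$, there are epigraphs $C(t)\subset\R^n$ of uniformly Lipschitz functions, depending in a Lipschitz fashion on $t\geq0$ in the Hausdorff distance, with the following property. For no $T>0$ is there an absolutely continuous curve $x\colon[0,T]\to\R^n$ that starts on the boundary of $C(0)$ and satisfies
$$x(t)\in C(t)\ \textrm{ for all } t,\qquad\dot x(t)\in-N_{C(t)}(x(t))\ \textrm{ for a.e. } t,$$
where $N$ denotes the limiting normal cone.
\end{corollary}
\begin{proof}
Take $f$ from Theorem~\ref{thm:none}, and set $C(t):=[f\leq-t]$. Since $\lip(f+s)\leq\frac14$, we have $C(t)=\{(s,y):s\geq\varphi(t,y)\}$ for a Lipschitz function $\varphi$. Since $f$ is Lipschitz and has no lower-critical points, $N_{C(t)}(x)\subset\R_+\partial f(x)$ for all $x\in C(t)$ \cite[Proposition 10.3]{VA}. A curve as in the statement would therefore satisfy (\ref{eq:ray}), and so be constant. But then $f(x(t))=f(x(0))=0$, and $x(t)\notin C(t)$ for $t>0$.
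\end{proof}

\end{document}
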